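\documentclass[a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{tikz}
\usetikzlibrary{positioning}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{standingassumption}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\st}{\text{s.t.}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[On the Size of Coupling-Free Reformulations]{On the Size of
  Coupling-Free Reformulations in Pessimistic Linear Bilevel
  Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  Coupling constraints can be removed from a pessimistic linear bilevel
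  problem without changing its global solutions, but the known
  reformulation uses one copy of the follower for each of them.
  We determine the factor by which the follower's problem has to grow.
  For $m$ coupling constraints and a lower level $Cx+Dy\geq b$ with $n$
  variables and $k$ constraints, the worst-case factor is
  $\Theta(\min\{m,\rank C,k-n\})$ as soon as $n$ and $k-n$ exceed a
  small constant.
  In particular, $\Theta(k^2)$ lower-level constraints are necessary in
  general, and they suffice however large $m$ is.
  The upper bound is attained in polynomial time and the lower bound is
  unconditional.
  Conversely, every optimistic problem with $k$ lower-level constraints
  can be written as a pessimistic one with only $O(\sqrt{k})$
  lower-level and coupling constraints.
  Under the exponential time hypothesis, the best possible dependence
  of the running time on $k$ is thus $2^{\Theta(k^2)}$ for pessimistic
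  problems with coupling constraints, whereas $2^k$ suffices if either
  pessimism or coupling is absent.
\end{abstract}

\keywords{Bilevel optimization, Pessimistic bilevel optimization,
  Coupling constraints, Formulation size, Exponential time hypothesis}
\subjclass[2020]{90C11, 90C60, 91A65}

\maketitle

\section{Introduction}
\label{sec:introduction}

In a bilevel problem, a leader makes a decision to which a follower
responds by solving an optimization problem of his own;
see~\cite{Dempe} for an introduction.
If the response is not unique, an optimistic leader counts on the best
one, while a pessimistic leader guards against all of
them~\cite{Wiesemann}.
In both cases, the upper level may contain coupling constraints, i.e.,
constraints that involve the response.
This gives four types of linear bilevel problems.
The present note connects two lines of work that compare these types.

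The first line deals with reformulations.
Zeng~\cite{Zeng} turns pessimistic problems into optimistic ones, and
Henke, Lefebvre, Schmidt, and Thürauf~\cite{HenkeOpt} remove coupling
constraints from optimistic problems by exact penalization.
In~\cite{HenkePess}, the latter authors combine both ideas to show that
all four types are equivalent as far as global solutions are concerned.
Sugishita and Carvalho~\cite{SCsingle,SCprice} clarify the boundedness
and feasibility assumptions on which the penalization relies.
Only one step in~\cite{HenkePess} enlarges the lower level by more than
a constant factor.
Since every pessimistic coupling constraint has its own worst response,
the follower is copied once for each of these constraints.
The same copies appear in recent work on nonlinear
problems~\cite{ParraSalas}.

The second line shows that the size of the lower level governs the
computational complexity.
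For a follower with $n$ variables and $k$ inequalities, an optimistic
problem reduces to $\binom{k}{n}\leq 2^k$ linear problems, however large
the upper level is.
Ketkov and Prokopyev~\cite{Ketkov} prove that the pessimistic problem
with coupling constraints is strongly NP-hard for fixed~$n$ but
polynomially solvable for a fixed number of lower-level constraints
other than non-negativity constraints.
Buchheim and Duer~\cite{BuchheimDuer} show that both the optimistic and
the pessimistic problem are fixed-parameter tractable in~$k$.
Their algorithms enumerate $2^k$ active sets in the first case and
$2^{O(k^2)}$ cells of a hyperplane arrangement in the second.

Hence, the reformulation in~\cite{HenkePess} multiplies precisely the
quantity that enters the running times exponentially.
This leads to a question that, to the best of our knowledge, has not
been asked so far.
\emph{Are the copies of the follower necessary, i.e., by which factor
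  does the lower level have to grow if pessimistic coupling constraints
  are removed?}
The hardness result in~\cite{Ketkov} indicates that the number of
lower-level variables cannot stay bounded, but it does not quantify the
growth, and it only applies to reformulations computed in polynomial
time.

We answer the question up to an absolute constant.
For $m$ coupling constraints and lower-level constraints $Cx+Dy\geq b$,
the factor is
\begin{equation*}
  \mu=\min\{m,\ \rank C,\ k-n\};
\end{equation*}
see Theorem~\ref{thm:main}.
On the one hand, if $n$ and $k-n$ are at least~$12$, no reformulation
achieves a factor of smaller order in the worst case, even if its upper
level is arbitrarily large and its computation takes arbitrarily long.
Thus, the factor~$m$ in~\cite{Zeng,HenkePess} is optimal as long as
$m\leq\min\{\rank C,k-n\}$.
On the other hand, further coupling constraints are free for the lower
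level because the factor $O(\mu)$ can always be achieved in polynomial
time.
Both statements follow from an equivalence, in both directions, between
pessimistic problems with coupling constraints and mixed-binary problems
with $\Theta(\mu\log\binom{k}{n})$ binary variables.
This equivalence also shows that pessimistic coupling constraints can
shrink the lower level of any optimistic problem from $k$ to
$O(\sqrt{k})$ constraints, and that the quadratic gap between the two
exponents in~\cite{BuchheimDuer} cannot be closed unless the exponential
time hypothesis fails.

\section{Problem Statement}
\label{sec:problem-statement}

We write $[m]:=\{1,\dots,m\}$.
All bilevel problems below have continuous variables and a lower level
of the form
\begin{equation}
  \label{eq:ll}
  \min_y \quad f^\top y \quad \st \quad Cx+Dy\geq b
\end{equation}
with $D\in\R^{k\times n}$, where bounds on~$y$ count among the $k$
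constraints.
Its feasible set is denoted by $Y(x)$ and its set of optimal solutions
by $S(x)$.
The optimistic problem is
\begin{equation}
  \label{eq:opt}
  \min_{x\in X} \quad c^\top x
  +\min_y\{d^\top y\colon y\in S(x),\ Ax+By\geq a\},
\end{equation}
in which the coupling constraints $Ax+By\geq a$ may be absent.
The pessimistic problem without coupling constraints is
\begin{equation}
  \label{eq:pess}
  \min_{x\in X\colon S(x)\neq\emptyset} \quad c^\top x
  +\max_y\{d^\top y\colon y\in S(x)\},
\end{equation}
and the one with $m$ coupling constraints is
\begin{equation}
  \label{eq:pc}
  \min_{x\in X} \quad c^\top x \quad \st \quad
  A_{i\cdot}x+B_{i\cdot}y\geq a_i
  \quad\text{for all } y\in S(x),\ i\in[m].
\end{equation}
As an intermediate model, we use the mixed-binary problem
\begin{equation}
  \label{eq:mb}
  \min_{v=(u,z)} \quad c^\top v \quad \st \quad
  v\in P,\ z\in\{0,1\}^N,
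\end{equation}
where $P$ is a polytope given by rational inequalities that include
$0\leq z\leq 1$.

Unless stated otherwise, the bilevel problems satisfy the following.

\begin{standingassumption}
  \leavevmode
  \begin{enumerate}
  \item[(i)] The data are rational and $X$ is a non-empty polytope.
  \item[(ii)] The set $Y(x)$ is non-empty and bounded for every
    $x\in X$.
  \item[(iii)] In Problem~\eqref{eq:pc}, we have $m\geq1$ and $C\neq0$.
  \end{enumerate}
\end{standingassumption}

In contrast to~\cite{HenkePess}, we require $X$ to be bounded, since
exact penalization may fail otherwise~\cite[Remark~1]{SCsingle}.
Part~(iii) only excludes cases in which \eqref{eq:pc} is a linear
problem.
Parts~(i) and~(ii) imply $\{y\colon Dy\geq0\}=\{0\}$ and, hence,
$\rank D=n<k$.

As in~\cite{HenkePess}, solutions of bilevel problems are points in the
$x$-space.
We call a problem a \emph{reformulation} of another one if an affine map
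sends the set of its globally optimal solutions onto that of the other
problem.
Our lower bounds hold for this weak notion.
In our constructions, the map is a coordinate projection and the optimal
values agree as well.

Finally, we measure the size of a lower level by the number of bits that
are needed to name a basis, and we set
\begin{equation*}
  \lambda=\lambda(n,k):=\log_2\binom{k}{n},
  \qquad
  \mu:=\min\{m,\ \rank C,\ k-n\}.
\end{equation*}
We have $1\leq\log_2k\leq\lambda\leq k$ and
$\lambda\geq n\log_2(k/n)$.
Up to a constant, this measure is proportional to the number of copies
of the follower because
\begin{equation}
  \label{eq:copies}
  K\lambda(n,k)\leq\lambda(Kn,Kk)\leq3K\lambda(n,k)
\end{equation}
holds for all integers $K\geq1$.
For the first inequality, choose $n$ elements from each of $K$ disjoint
$k$-sets.
The second one follows from $k+1\leq k^2$ and the standard estimate
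$2^{kH}/(k+1)\leq\binom{k}{n}\leq2^{kH}$, in which $H$ is the binary
entropy of~$n/k$.

\section{Smallest Reformulations without Coupling Constraints}
\label{sec:reformulations}

Figure~\ref{fig:overview} shows the three reformulations that we derive
in the next three sections.
Theorems~\ref{thm:pc-to-mb} and~\ref{thm:mb-to-free} together give the
upper bound, and Theorem~\ref{thm:mb-to-pc} is the source of all lower
bounds.
We combine them in Section~\ref{sec:bounds}.

\begin{figure}[ht]
  \centering
  \begin{tikzpicture}[node distance=1.6cm and 3.2cm,
    box/.style={draw,rounded corners,align=center,minimum height=1cm}]
    \node[box] (A) {Pessimistic with coupling\\constraints,
      size $\lambda$};
    \node[box,right=of A] (B) {Mixed-binary with\\$\Theta(\mu\lambda)$
      binaries};
    \node[box,below=of B] (C) {Without coupling constraints,\\
      size $\Theta(\mu\lambda)$};
    \draw[->,thick] ([yshift=4pt]A.east) --
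      node[above] {Theorem~\ref{thm:pc-to-mb}} ([yshift=4pt]B.west);
    \draw[->,thick] ([yshift=-4pt]B.west) --
      node[below] {Theorem~\ref{thm:mb-to-pc}} ([yshift=-4pt]A.east);
    \draw[->,thick] (B) --
      node[right] {Theorem~\ref{thm:mb-to-free}} (C);
    \draw[->,thick,dashed] (A.south) --
      node[below left] {Theorem~\ref{thm:main}} (C.west);
  \end{tikzpicture}
  \caption{Reformulations and Lower-Level Sizes}
  \label{fig:overview}
\end{figure}

\subsection{From Pessimistic Bilevel Optimization with Coupling
  Constraints to Mixed-Binary Optimization}
\label{sec:pc-to-mb}

A \emph{basis} is a set $J\subseteq[k]$ of $n$ rows for which the
submatrix $D_J$ is non-singular.
For a right-hand side $h\in\R^k$, let $y_J(h):=D_J^{-1}h_J$ and let
$S_h$ be the set of minimizers of $f^\top y$ subject to $Dy\geq h$.
We call $J$ \emph{feasible for~$h$} if $Dy_J(h)\geq h$.
We call it \emph{dual feasible for $g\in\R^n$} if all columns of the
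$2\times n$ matrix $(f,g)^\top D_J^{-1}$ are lexicographically
non-negative.
The latter property does not depend on~$h$.
The first lemma is standard lexicographic linear optimization; see
\cite[Lemma~6]{SCsingle} for a closely related statement.

\begin{lemma}
  \label{lem:bases}
  Let $D$ be any matrix of rank~$n$, let $g\in\R^n$, and let
  $h\in\R^k$.
  \begin{enumerate}
  \item[(i)] If $J$ is feasible for $h$ and dual feasible for $g$, then
    $y_J(h)$ minimizes $g^\top y$ over~$S_h$.
  \item[(ii)] If $g^\top y$ has a minimizer over $S_h$, such a basis
    exists.
    It can be computed in polynomial time if the data are rational and
    $\{y\colon Dy\geq0\}=\{0\}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Every $y$ with $Dy\geq h$ can be written as $y_J(h)+D_J^{-1}e$ with
  $e=D_Jy-h_J\geq0$.
  Thus, $(f,g)^\top(y-y_J(h))$ is lexicographically non-negative, which
  proves~(i).

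  In~(ii), the vector $(f,g)^\top e$ is lexicographically non-negative
  for each of the finitely many extreme rays~$e$ of
  $\{y\colon Dy\geq0\}$.
  For all small $\varepsilon>0$, the problem
  $\min\{(f+\varepsilon g)^\top y\colon Dy\geq h\}$ is therefore
  solvable.
  It has a basis~$J$ that is feasible for~$h$ and satisfies
  $(f+\varepsilon g)^\top D_J^{-1}\geq0$.
  Since there are finitely many bases, this inequality implies dual
  feasibility for~$g$ if $\varepsilon$ is small enough.
  For the last claim, there are no extreme rays and we may assume that
  $D$, $f$, and $g$ are integral.
  Let $\Delta$ be Hadamard's bound on the subdeterminants of
  $(D^\top,f,g)$.
  By Cramer's rule, the entries of
  $|\det D_J|\,(f,g)^\top D_J^{-1}$ are integers in $[-\Delta,\Delta]$,
  so that $\varepsilon=1/(\lceil\Delta\rceil+1)$ is small enough.
  A primal and dual feasible basis of a solvable linear problem can be
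  found in polynomial time~\cite{Megiddo,Schrijver}.
\end{proof}

By Lemma~\ref{lem:bases}, the feasibility of $x$ for~\eqref{eq:pc} is
certified by $m$ bases, one for each coupling constraint.
As in~\cite{Ketkov,BuchheimDuer}, these bases only depend on the cell of
a hyperplane arrangement that contains $b-Cx$.
We cannot enumerate the cells, nor even the hyperplanes, in polynomial
time.
Instead, we give each cell a short name from which a representative can
be recovered efficiently, in the spirit of sample
compression~\cite{Littlestone}.
Let $V\subseteq\R^k$ be the linear span of $b$ and the columns of~$C$.
For a basis $J$ and $j\in[k]\setminus J$, consider the linear function
\begin{equation*}
  \sigma_{J,j}(h):=D_{j\cdot}\,y_J(h)-h_j .
\end{equation*}
A \emph{slack equation} is an equation $\sigma_{J,j}(\hat h)=0$ or
$\sigma_{J,j}(\hat h)=-1$ in the unknown~$\hat h$.

\begin{lemma}
  \label{lem:compression}
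  For every $h\in V$, there is a system of at most
  $\min\{\rank C+1,\,k-n\}$ slack equations that is solvable in~$V$ and
  all of whose solutions $\hat h\in V$ have the same feasible bases
  as~$h$.
\end{lemma}
\begin{proof}
  Let $\Pi$ be the polyhedron of all $\hat h\in V$ that satisfy, for all
  pairs $(J,j)$,
  \begin{equation*}
    \sigma_{J,j}(\hat h)\geq0 \ \text{ if } \sigma_{J,j}(h)\geq0,
    \qquad
    \sigma_{J,j}(\hat h)\leq-1 \ \text{ if } \sigma_{J,j}(h)<0.
  \end{equation*}
  It contains a positive multiple of~$h$, and all of its points have the
  same feasible bases as~$h$.
  A minimal face of $\Pi$ is the set of all solutions in~$V$ of some of
  these inequalities taken as equations~\cite[Theorem~8.4]{Schrijver}.
  After deleting redundant equations, the corresponding functions
  $\sigma_{J,j}$ are linearly independent on~$V$.
  Hence, there are at most $\dim V\leq\rank C+1$ of them.
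  There are also at most $k-n$ of them because all $\sigma_{J,j}$ vanish
  on the $n$-dimensional column space of~$D$.
\end{proof}

\begin{theorem}
  \label{thm:pc-to-mb}
  Given Problem~\eqref{eq:pc}, one can construct in polynomial time a
  mixed-binary problem~\eqref{eq:mb} with $N\leq8\mu\lambda$ and
  objective function $c^\top x$ whose feasible set projects onto the
  feasible set of~\eqref{eq:pc}.
\end{theorem}
\begin{proof}
  We call a tuple $\mathcal J=(J_1,\dots,J_m)$ of bases admissible if
  each $J_i$ is dual feasible for $B_{i\cdot}^\top$.
  In this case, let $X(\mathcal J)$ be the set of all $x\in X$ with
  \begin{equation}
    \label{eq:piece}
    Dy_{J_i}(b-Cx)\geq b-Cx,
    \quad
    A_{i\cdot}x+B_{i\cdot}y_{J_i}(b-Cx)\geq a_i
    \quad\text{for all } i\in[m].
  \end{equation}
  By Lemma~\ref{lem:bases}(i), all points of $X(\mathcal J)$ are
  feasible for~\eqref{eq:pc}.
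  Conversely, a feasible point~$x$ belongs to $X(\mathcal J)$ whenever
  all $J_i$ are feasible for $b-Cx$.

  We first give a polynomial-time algorithm that reads the instance and
  a vector $z\in\{0,1\}^N$ and that either rejects or returns an
  admissible tuple $\mathcal J(z)$, so that the sets $X(\mathcal J(z))$
  cover the feasible set.
  An $n$-subset of $[k]$ is encoded by its position in the lexicographic
  order, from which it can be recovered in polynomial time.
  If $\mu=m$, then $z$ lists $m$ such subsets and the algorithm returns
  them if they form an admissible tuple.
  This takes $m\lceil\lambda\rceil\leq2\mu\lambda$ bits, and the covering
  property follows from Lemma~\ref{lem:bases}(ii).

  If $\mu<m$, then $z$ lists $\mu+1$ items, each of which is a slack
  equation or a blank.
  There are at most $2(k-n)\binom{k}{n}+1\leq2^{2\lambda+1}$ different
  items, so that $(\mu+1)(2\lambda+2)\leq8\mu\lambda$ bits suffice.
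  The algorithm computes a solution $\hat h\in V$ of the listed equations
  and checks that $Dy\geq\hat h$ is solvable.
  It rejects if $z$ is not a valid list or if one of these steps fails.
  Otherwise, it uses Lemma~\ref{lem:bases}(ii) to return an admissible
  tuple of bases that are feasible for~$\hat h$.
  Now, let $x$ be feasible for~\eqref{eq:pc} and let $z$ list the
  equations from Lemma~\ref{lem:compression} for $h=b-Cx$.
  Since $Y(x)$ has a vertex, some basis is feasible for~$h$ and, thus,
  for~$\hat h$.
  Hence, $z$ is not rejected.
  The returned bases are feasible for~$\hat h$ and, thus, for~$h$, which
  shows $x\in X(\mathcal J(z))$.

  It remains to express the algorithm by linear constraints, for which
  we use the classic simulation of circuits by linear
  inequalities~\cite{Valiant}.
  Let the algorithm write down the $m(k+1)$
  inequalities~\eqref{eq:piece}, or as many copies of $0\geq1$ if it
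  rejects.
  The inequalities are scaled to be integral, and each coefficient is
  written as the difference of two binary numbers of a fixed polynomial
  length.
  For the given instance, one can construct in polynomial time a circuit
  of NOT and AND gates that maps $z$ to these
  digits~\cite[Chapter~6]{AroraBarak}.
  For each gate with inputs $\theta'$ and possibly $\theta''$, we
  introduce a continuous variable~$\theta$ with
  \begin{equation*}
    \theta=1-\theta'
    \qquad\text{or}\qquad
    \max\{0,\theta'+\theta''-1\}\leq\theta\leq\min\{\theta',\theta''\},
  \end{equation*}
  respectively.
  For binary~$z$, induction over the gates shows that each $\theta$ is
  forced to the value of its gate.
  Let $M$ be a polynomial-sized bound on $\|x\|_\infty$ over~$X$.
  The product of an output digit~$\theta$ and a variable~$x_j$ is then
  the only solution~$\chi$ of $|\chi|\leq M\theta$ and
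  $|\chi-x_j|\leq M(1-\theta)$.
  The inequalities written by the algorithm are linear in the digits and
  these products.
  Together with $x\in X$ and $z\in[0,1]^N$, we obtain a polytope~$P$
  whose slice at a binary~$z$ projects onto $X(\mathcal J(z))$, or is
  empty if $z$ is rejected.
\end{proof}

\subsection{From Mixed-Binary Optimization to Pessimistic Bilevel
  Optimization with Coupling Constraints}
\label{sec:mb-to-pc}

For the converse direction, we proceed in three steps.
First, we express the integrality of a whole block of variables by one
inequality that involves a univariate convex function.
Second, we evaluate this function by a small linear problem.
Third, we let all blocks share a single copy of this linear problem.
The third step is the one that needs pessimism, since it uses a
different response of the same follower for each coupling constraint.

The first step is a variant of a construction by Matsui~\cite{Matsui}.
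For $L\geq1$, let $\mathcal Z_L$ be the polytope of all $(z,Z)$ with
$z_0,\dots,z_{L-1}\in[0,1]$ and
\begin{equation*}
  \max\{0,z_j+z_l-1\}\leq Z_{jl}\leq\min\{z_j,z_l\}
  \quad\text{for all } 0\leq l<j<L.
\end{equation*}
On this polytope, we define the linear functions
\begin{equation}
  \label{eq:xi-omega}
  \xi:=\sum_{j}3^jz_j,
  \qquad
  \omega:=\sum_j9^jz_j+2\sum_{l<j}3^{j+l}Z_{jl}.
\end{equation}

\begin{lemma}
  \label{lem:block}
  On $\mathcal Z_L$, we have $\omega-\xi^2\geq\sum_jz_j(1-z_j)$.
  If $z$ is binary, then $Z_{jl}=z_jz_l$ for all $l<j$ and
  $\omega=\xi^2$.
\end{lemma}
\begin{proof}
  The second claim is immediate.
  For the first one, note that
  \begin{equation*}
    z_jz_l-Z_{jl}\leq\min\{z_jz_l,\,(1-z_j)(1-z_l)\}\leq z_j(1-z_j),
  \end{equation*}
  where we use the first term of the minimum if $z_l\leq1-z_j$ and the
  second one otherwise.
  With $2\sum_{l<j}3^l=3^j-1$, this yields
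  \begin{align*}
    \omega-\xi^2
    &=\sum_j9^jz_j(1-z_j)-2\sum_{l<j}3^{j+l}(z_jz_l-Z_{jl})\\
    &\geq\sum_j\bigl(9^j-3^j(3^j-1)\bigr)z_j(1-z_j)
      \geq\sum_jz_j(1-z_j).\qedhere
  \end{align*}
\end{proof}

The second step is a base-$q$ version of the folding constructions
in~\cite{BenTal,Yarotsky,Beach}.
Fix an integer $q\geq3$.
Let $p(t):=t^2-t$ for $t\in[0,1]$ and let $\bar p$ be its $1$-periodic
extension, which is an even function.
For an integer $\nu\geq0$, the piecewise linear interpolant of~$p$ at
the multiples of $q^{-\nu}$ is
\begin{equation}
  \label{eq:psi}
  \psi_\nu(t)=p(t)-q^{-2\nu}\,\bar p(q^\nu t),\qquad t\in[0,1].
\end{equation}
Like $p$, it is convex and $1$-Lipschitz, and we have $\psi_0=0$.
We define
\begin{align*}
  R&:=\conv\bigl\{(j/q,\ j\bmod2,\ p(j/q))\colon j=0,\dots,q\bigr\}
      \subseteq\R^3,\\
  T_\nu&:=\bigl\{(t_0,\dots,t_\nu,s_1,\dots,s_\nu)\colon
         (t_{l-1},t_l,s_l)\in R \text{ for all } l\in[\nu]\bigr\},
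\end{align*}
as well as $\Psi(s):=\sum_{l=1}^\nu q^{-2(l-1)}s_l$.

\begin{lemma}
  \label{lem:fold}
  For all $\nu\geq1$ and $\tau\in[0,1]$, it holds
  \begin{equation*}
    \psi_\nu(\tau)=\min\{\Psi(s)\colon(t,s)\in T_\nu,\ t_0=\tau\}.
  \end{equation*}
\end{lemma}
\begin{proof}
  By induction on~$\nu$, it suffices to show
  \begin{equation}
    \label{eq:one-step}
    \psi_\nu(\tau)
    =\min\{s+q^{-2}\psi_{\nu-1}(t)\colon(\tau,t,s)\in R\}.
  \end{equation}
  Let $\zeta(\tau):=\dist(q\tau,2\Z)\in[0,1]$.
  Since $\zeta(\tau)$ differs from $q\tau$ or $-q\tau$ by an integer, we
  have $p(\zeta(\tau))=\bar p(q\tau)$ and
  $\bar p(q^{\nu-1}\zeta(\tau))=\bar p(q^\nu\tau)$.
  Hence, \eqref{eq:psi} gives
  \begin{equation}
    \label{eq:recursion}
    \psi_\nu(\tau)=\psi_1(\tau)+q^{-2}\psi_{\nu-1}(\zeta(\tau)).
  \end{equation}
  The point $(\tau,\zeta(\tau),\psi_1(\tau))$ lies on the segment between
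  two consecutive generators of~$R$.
  Thus, the minimum in~\eqref{eq:one-step} is at most $\psi_\nu(\tau)$.

  At each interior breakpoint $j/q$, the slope of $\psi_1$ increases by
  $2/q$, while that of $q^{-2}\zeta$ changes by $\pm2/q$.
  Therefore, both functions $\psi_1\pm q^{-2}\zeta$ are convex, and
  \begin{equation*}
    G(\tau,t):=\psi_1(\tau)+q^{-2}|t-\zeta(\tau)|
  \end{equation*}
  is convex as the maximum of two convex functions.
  The inequality $s\geq G(\tau,t)$ holds for the generators of~$R$ and,
  thus, for all $(\tau,t,s)\in R$.
  Because $\psi_{\nu-1}$ is $1$-Lipschitz, all these points satisfy
  \begin{equation*}
    s+q^{-2}\psi_{\nu-1}(t)
    \geq\psi_1(\tau)+q^{-2}\psi_{\nu-1}(\zeta(\tau)).
  \end{equation*}
  By~\eqref{eq:recursion}, this proves~\eqref{eq:one-step}.
\end{proof}

For the third step, we give the follower two more variables $\alpha$ and
$\beta$ with which he selects the argument of~$\psi_\nu$.
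Let $\ell_j(\alpha,\beta):=\beta-2j\alpha+j^2$.
For $\tau\in[0,1]^m$, let $U(\tau)$ be the set of all
$(t,s,\alpha,\beta)$ with $(t,s)\in T_\nu$ and
\begin{equation}
  \label{eq:selector}
  \alpha\geq0,\qquad\beta\leq m^2,\qquad
  |t_0-\tau_j|\leq\ell_j(\alpha,\beta)\quad\text{for all } j\in[m].
\end{equation}

\begin{lemma}
  \label{lem:share}
  Let $m,\nu\geq1$ and $q\geq3$, and suppose that one of the conditions
  \begin{enumerate}
  \item[(a)] $n\geq2\nu+3$ and $k-n\geq2m+2\nu q$,
  \item[(b)] $n\geq\nu q+2$ and $k-n\geq2m+2\nu$
  \end{enumerate}
  holds.
  Then, in time polynomial in~$k$, one can construct a system
  $C\tau+Dy\geq b$ with $D\in\R^{k\times n}$ and $\rank C=m$ as well as
  affine functions $\Phi_1,\dots,\Phi_m$ of~$y$ such that, for all
  $\tau\in[0,1]^m$, the solution set is non-empty and bounded and
  \begin{equation}
    \label{eq:share}
    \min_y\{\Phi_i(y)\colon C\tau+Dy\geq b\}=\psi_\nu(\tau_i)
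    \quad\text{for all } i\in[m].
  \end{equation}
\end{lemma}
\begin{proof}
  The set $U(\tau)$ is bounded because $T_\nu$ is bounded and
  \eqref{eq:selector} implies $0\leq2\alpha\leq\beta+1\leq m^2+1$.
  Let $\Phi_i:=\Psi(s)+\ell_i(\alpha,\beta)$.
  By Lemma~\ref{lem:fold}, all points of $U(\tau)$ satisfy
  \begin{equation*}
    \Phi_i\geq\psi_\nu(t_0)+|t_0-\tau_i|\geq\psi_\nu(\tau_i).
  \end{equation*}
  For $(\alpha,\beta)=(i,i^2)$ and $t_0=\tau_i$, we have
  $\ell_j(\alpha,\beta)=(i-j)^2\geq|\tau_i-\tau_j|$ for all $j\in[m]$, so
  that \eqref{eq:selector} holds with $\ell_i(\alpha,\beta)=0$.
  Using Lemma~\ref{lem:fold} again, we see that the minimum of $\Phi_i$
  over $U(\tau)$ equals $\psi_\nu(\tau_i)$.

  We now describe $U(\tau)$ using $n_0\leq n$ variables and $k_0$
  inequalities with $k_0-n_0\leq k-n$.
  Note that \eqref{eq:selector} consists of $2m+2$ linear inequalities.
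  In Case~(a), we use the facets of~$R$.
  This polytope is three-dimensional because its first four generators
  are affinely independent.
  It has at most $q+1$ vertices and, by Euler's formula, at most $2q-2$
  facets.
  This gives $n_0=2\nu+3$ and
  $k_0\leq\nu(2q-2)+2m+2\leq2m+2\nu q$.

  In Case~(b), we write each triple $(t_{l-1},t_l,s_l)$ as a convex
  combination of the generators of~$R$.
  This replaces $(t,s)$ by $\nu(q+1)$ non-negative multipliers.
  They are subject to $\nu$ equations stating that each group of
  multipliers sums to one and to $\nu-1$ equations stating that
  consecutive triples agree on their common entry.
  These equations do not involve~$\tau$, are consistent, and have a rank
  between $\nu$ and $2\nu-1$.
  Eliminating them leaves $k_0=\nu(q+1)+2m+2$ inequalities in
  $n_0\leq\nu q+2$ variables with $k_0-n_0\leq2m+2\nu-1$.

  In both cases, we finally introduce $n-n_0$ non-negative variables, add
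  their sum to the left-hand side of $\beta\leq m^2$, and repeat an
  inequality until there are $k$ of them.
  The resulting solution set is bounded, and an affine map that does not
  depend on~$\tau$ sends it onto $U(\tau)$.
  Composing $\Phi_i$ with this map gives~\eqref{eq:share}, and
  $\rank C=m$ can be read off from~\eqref{eq:selector}.
\end{proof}

\begin{theorem}
  \label{thm:mb-to-pc}
  Let $\gamma:=2^{-11}$, $n\geq12$, $k-n\geq12$, and
  $\bar m\in[k-n]$.
  Consider Problem~\eqref{eq:mb} with $P\neq\emptyset$ and
  $N\leq\lceil\gamma\bar m\lambda(n,k)\rceil$.
  In time polynomial in its encoding length and~$k$, one can construct a
  pessimistic problem~\eqref{eq:pc} with $n$ lower-level variables, $k$
  lower-level constraints, $m=\rank C\leq\bar m$, and objective function
  $c^\top v$ whose feasible set projects onto that of~\eqref{eq:mb}.
  This projection is one-to-one.
\end{theorem}
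\begin{proof}
  We start with the choice of the parameters.
  Let $n_-$ be the smaller and $n_+$ be the larger of the numbers $n$ and
  $k-n$, and set
  \begin{equation*}
    \nu:=\Bigl\lfloor\frac{n_-}{12}\Bigr\rfloor,\quad
    q:=\Bigl\lfloor\frac{3n_+}{n_-}\Bigr\rfloor,\quad
    m:=\min\Bigl\{\bar m,\Bigl\lfloor\frac{k-n}{4}\Bigr\rfloor\Bigr\},
    \quad
    L:=\lfloor\nu\log_3q\rfloor.
  \end{equation*}
  Because of $\nu q\leq n_+/4$ and $2m\leq(k-n)/2$, Condition~(a) of
  Lemma~\ref{lem:share} holds if $n\leq k-n$, and Condition~(b) holds
  otherwise.
  From $q\geq3$, $q\geq2n_+/n_-$, and $n_-\leq24\nu$, we get
  \begin{equation*}
    \binom{k}{n}\leq\Bigl(\frac{\mathrm{e}k}{n_-}\Bigr)^{n_-}
    \leq\Bigl(\frac{6n_+}{n_-}\Bigr)^{n_-}\leq q^{2n_-}\leq q^{48\nu}.
  \end{equation*}
  Hence, $\lambda\leq96\nu\log_3q\leq192L$.
  With $m\geq\bar m/8$, it follows that $mL\geq\gamma\bar m\lambda$ and,
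  thus, $mL\geq N$.
  Moreover, $L\leq k$.

  We append variables that are fixed to zero so that $z$ consists of $m$
  blocks $z^1,\dots,z^m$ of length~$L$.
  Let $Q:=q^\nu\geq3^L$.
  The leader's vector~$x$ consists of $v$ and of $Z^i,\tau_i,w_i$ for
  $i\in[m]$.
  The polytope~$X$ is given by $v\in P$ and
  \begin{equation*}
    (z^i,Z^i)\in\mathcal Z_L,\qquad
    \tau_i=\frac{\xi_i+1/2}{Q},\qquad
    w_i=\frac{\omega_i+\xi_i+1/2}{Q^2}-\tau_i
  \end{equation*}
  for all $i\in[m]$, where $\xi_i$ and $\omega_i$ are the
  functions~\eqref{eq:xi-omega} of the $i$-th block.
  It is non-empty, and $0\leq\xi_i\leq(3^L-1)/2$ ensures
  $\tau_i\in[0,1]$.
  Using~\eqref{eq:psi} and $\bar p(\xi+1/2)=\dist(\xi,\Z)^2-1/4$, we
  obtain
  \begin{equation*}
    \Gamma_i(x):=Q^2\bigl(w_i-\psi_\nu(\tau_i)\bigr)
    =\omega_i-\xi_i^2+\dist(\xi_i,\Z)^2
  \end{equation*}
  for all $x\in X$.
  Therefore, Lemma~\ref{lem:block} yields
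  \begin{equation}
    \label{eq:gap}
    \Gamma_i(x)\geq\sum_jz^i_j(1-z^i_j),
    \qquad
    \Gamma_i(x)=0\ \text{ if $z^i$ is binary}.
  \end{equation}

  The lower level consists of the system from Lemma~\ref{lem:share} and
  $f=0$, so that $S(x)=Y(x)$.
  The coupling constraints are
  \begin{equation*}
    \Phi_i(y)\geq w_i\quad\text{for all } y\in S(x),\ i\in[m].
  \end{equation*}
  By~\eqref{eq:share}, the $i$-th of them is equivalent to
  $\Gamma_i(x)\leq0$.
  By~\eqref{eq:gap}, this holds if and only if $z^i$ is binary.
  In this case, $z^i$ determines $Z^i$, $\tau_i$, and $w_i$, which
  completes the proof.
\end{proof}

The constant $\gamma$ is chosen to cover all shapes of the lower level
at once, and the construction itself is much more economical.
For $q=3$ and $L=\nu=m$, the polytope~$R$ is a tetrahedron.
Then, $m$ coupling constraints and a follower with $2m+3$ variables and
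$6m+2$ constraints enforce the integrality of $m^2$ variables.

\subsection{From Mixed-Binary Optimization to Bilevel Optimization
  without Coupling Constraints}
\label{sec:mb-to-free}

The classic way to model binary variables in a bilevel problem takes one
lower-level variable for each of them~\cite{Audet}.
We need a version for lower levels of any prescribed shape.
That few lower-level variables can stand for many binary decisions is
also reflected in the W[P]-hardness results of~\cite{BuchheimDuer}.
We use the previous construction with a single block, together with a
standard concave penalty argument~\cite{Raghavachari}.

\begin{theorem}
  \label{thm:mb-to-free}
  Let $n\geq12$ and $k-n\geq12$, and consider a feasible
  problem~\eqref{eq:mb} with $N\leq\lceil\gamma\lambda(n,k)\rceil$.
  In time polynomial in its encoding length and~$k$, one can construct a
  bilevel problem with $n$ lower-level variables, $k$ lower-level
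  constraints, and no coupling constraints whose optimistic and
  pessimistic versions are both reformulations of~\eqref{eq:mb} with the
  same optimal value.
\end{theorem}
\begin{proof}
  We take $X$ and the lower-level constraints from the proof of
  Theorem~\ref{thm:mb-to-pc} with $\bar m=1$.
  The follower now minimizes $\Phi_1(y)$ and the leader minimizes
  $c^\top v+\kappa Q^2(w_1-\Phi_1(y))$, where the constant term is
  carried by a leader's variable that is fixed to one.
  By~\eqref{eq:share}, the leader's objective value is
  \begin{equation*}
    F(x):=c^\top v+\kappa\Gamma_1(x)
  \end{equation*}
  for every $y\in S(x)$.
  Hence, the optimistic and the pessimistic version coincide.
  For $\kappa>0$, the function $F$ is concave because $\psi_\nu$ is
  convex.

  By Cramer's rule, we can compute polynomial-sized numbers $M$ and
  $\varepsilon>0$ such that $|c^\top v|\leq M$ holds on~$X$ and such that
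  all $z$-coordinates of vertices of~$X$ lie in
  $\{0,1\}\cup[\varepsilon,1-\varepsilon]$.
  Let $\kappa:=(4M+2)/\varepsilon$ and let $F^*\leq M$ be the optimal
  value of~\eqref{eq:mb}.
  At a vertex with non-binary~$z$, \eqref{eq:gap} gives
  $\Gamma_1\geq\varepsilon/2$ and, thus, $F\geq M+1>F^*$.
  At any point with binary~$z$, we have $F=c^\top v\geq F^*$.
  By concavity, the minimum of $F$ over~$X$ is $F^*$, and every optimal
  solution of~\eqref{eq:mb} extends to a minimizer.
  Conversely, write a minimizer~$x$ as a convex combination of vertices
  with positive weights.
  By concavity, these vertices are minimizers as well, so that they have
  binary~$z$ and satisfy $c^\top v=F^*$.
  The last equation then also holds at~$x$.
  This implies $\Gamma_1(x)=0$, and \eqref{eq:gap} shows that $x$
  projects to an optimal solution of~\eqref{eq:mb}.
\end{proof}

\subsection{From the Reformulations to Tight Bounds}
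\label{sec:bounds}

The last ingredient is the familiar decomposition of a bilevel problem
along the bases of its lower level.
We prove it without the Standing Assumption so that the lower bound
applies to arbitrary reformulations.

\begin{lemma}
  \label{lem:pieces}
  Consider Problem~\eqref{eq:opt} or~\eqref{eq:pess} with arbitrary real
  data, an arbitrary polyhedron~$X$, and a finite optimal value~$F^*$.
  Its set of globally optimal solutions is a union of at most
  $\binom{k}{\rank D}$ convex sets.
\end{lemma}
\begin{proof}
  By linear duality, $y\in S(x)$ holds if and only if $y\in Y(x)$ and
  $f^\top y\leq\eta^\top(b-Cx)$ for some vertex~$\eta$ of
  $\{\eta\geq0\colon D^\top\eta=f\}$.
  There are at most $\binom{k}{\rank D}$ such vertices.
  For each of them, these conditions together with $x\in X$,
  $Ax+By\geq a$, and $c^\top x+d^\top y\leq F^*$ define a polyhedron.
  The projections of these polyhedra form the solution set
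  of~\eqref{eq:opt}.

  For~\eqref{eq:pess}, the finiteness of $F^*$ implies that $f$ and $d$
  are orthogonal to the kernel of~$D$.
  Keeping only $\rank D$ lower-level variables with linearly independent
  columns thus does not change the leader's problem, and we may assume
  $\rank D=n$.
  By Lemma~\ref{lem:bases}, a point $x\in X$ is optimal if and only if
  some basis~$J$ is dual feasible for $-d$, is feasible for $b-Cx$, and
  satisfies $c^\top x+d^\top y_J(b-Cx)\leq F^*$.
  For fixed~$J$, these conditions are linear in~$x$.
\end{proof}

We can now state the main result.
Primed symbols refer to the lower level of the reformulation.

\begin{theorem}
  \label{thm:main}
  \leavevmode
  \begin{enumerate}
  \item[(i)] Let Problem~\eqref{eq:pc} be feasible and let $n'\geq12$ and
    $k'\geq n'+12$ satisfy
    \begin{equation*}
      \lambda(n',k')\geq2^{14}\mu\,\lambda(n,k).
    \end{equation*}
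    Then, in time polynomial in the encoding length and~$k'$, one can
    construct a reformulation with $n'$ lower-level variables, $k'$
    lower-level constraints, and no coupling constraints.
    It can be taken to be optimistic or pessimistic.
  \item[(ii)] For all $n\geq12$, $k\geq n+12$, and $\mu\in[k-n]$, there
    is a feasible problem~\eqref{eq:pc} with these parameters, with
    $m=\mu$, and of encoding length polynomial in~$k$ such that every
    reformulation of the form~\eqref{eq:opt} or~\eqref{eq:pess} satisfies
    \begin{equation*}
      \lambda(\rank D',k')\geq2^{-11}\mu\,\lambda(n,k).
    \end{equation*}
    This includes reformulations that violate the Standing Assumption.
    The same lower bound holds for the number of binary variables in any
    mixed-binary linear reformulation.
  \end{enumerate}
\end{theorem}
\begin{proof}
  For~(i), Theorem~\ref{thm:pc-to-mb} gives a feasible mixed-binary
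  reformulation with $N\leq8\mu\lambda(n,k)\leq\gamma\lambda(n',k')$, to
  which we apply Theorem~\ref{thm:mb-to-free}.

  For~(ii), we apply Theorem~\ref{thm:mb-to-pc} with $\bar m=\mu$,
  $N=\lceil\gamma\mu\lambda\rceil$, $P=[0,1]^N$, and $c=0$.
  To obtain $m=\rank C=\mu$, we repeat coupling constraints and add
  leader's variables that are fixed to zero and have suitable columns
  in~$C$.
  The resulting problem has exactly $2^N$ globally optimal solutions.
  A convex set that is mapped affinely into this finite set is mapped to
  at most one point.
  Hence, the solution set of a reformulation is not a union of fewer than
  $2^N$ convex sets.
  The claims follow from Lemma~\ref{lem:pieces} and from the fact that
  the optimal solutions of a mixed-binary problem with fixed binaries
  form a convex set.
\end{proof}

The padding used in this proof also yields any larger values of $m$ and
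$\rank C\leq k$.
The feasibility assumption in~(i) cannot be avoided, since problems
without coupling constraints are always solvable under the Standing
Assumption; see also~\cite{SCprice}.
We next translate the theorem into more familiar quantities.

\begin{corollary}
  \label{cor:sizes}
  For reformulating feasible problems~\eqref{eq:pc} with $n\geq12$ and
  $k-n\geq12$ in the form~\eqref{eq:opt} or~\eqref{eq:pess}, the
  following worst-case bounds hold, and they are attained in polynomial
  time and without coupling constraints.
  \begin{enumerate}
  \item[(i)] The smallest $K$ for which a lower level with $Kn$ variables
    and $Kk$ constraints suffices is $\Theta(\mu)$.
  \item[(ii)] In terms of $m$ and $k$, the required number of lower-level
    constraints is $\Theta(k\min\{m,k\})$.
  \item[(iii)] If $k\geq n^2$, the required number of lower-level
    variables in reformulations of polynomial size is $\Theta(\mu n)$.
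  \end{enumerate}
\end{corollary}
\begin{proof}
  Part~(i) follows from Theorem~\ref{thm:main} and~\eqref{eq:copies},
  where $\rank D'=Kn$ holds by the Standing Assumption.
  For the upper bound in~(ii), take $n'=2^{14}k\min\{m,k\}$ and $k'=2n'$,
  so that $\lambda(n',k')\geq n'$.
  For the lower bound, take $n=\lfloor k/2\rfloor$ and
  $\mu=\min\{m,k-n\}$, which gives
  $k'\geq\lambda(\rank D',k')\geq\gamma\mu n$.
  The upper bound in~(iii) follows from~(i).
  For the instance in Theorem~\ref{thm:main}(ii), a reformulation of
  polynomial size has $\log_2k'=O(\log_2k)$, while
  \begin{equation*}
    n'\log_2k'\geq\lambda(\rank D',k')\geq\gamma\mu n\log_2(k/n)
    \geq\tfrac12\gamma\mu n\log_2k.\qedhere
  \end{equation*}
\end{proof}

The quadratic relation in~(ii) is not limited to special instances.
It can be used in the opposite direction for every optimistic problem.

\begin{corollary}
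  \label{cor:root}
  Every feasible optimistic problem~\eqref{eq:opt} with $k$ lower-level
  constraints can be reformulated in polynomial time as a pessimistic
  problem~\eqref{eq:pc} with $O(\sqrt k)$ lower-level variables,
  lower-level constraints, and coupling constraints.
  In the worst case, $\Omega(\sqrt k)$ lower-level constraints are
  necessary.
\end{corollary}
\begin{proof}
  The points $(x,y)$ with $x\in X$, $y\in Y(x)$, and $Ax+By\geq a$ form a
  polytope.
  Such a point satisfies $y\in S(x)$ if and only if
  $f^\top y\leq f^\top y_J(b-Cx)$ holds for a basis~$J$ with
  $f^\top D_J^{-1}\geq0$.
  Let $z\in\{0,1\}^k$ be the incidence vector of~$J$.
  The last paragraph of the proof of Theorem~\ref{thm:pc-to-mb}, applied
  to this polytope and this inequality, gives a mixed-binary
  reformulation with $N=k$.
  We then use Theorem~\ref{thm:mb-to-pc} with
  $\bar m=\lceil\sqrt{k/\gamma}\rceil$ and a lower level with $\bar m$
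  variables and $2\bar m$ constraints.

  For the lower bound, Theorem~\ref{thm:mb-to-free} with
  $n=\lfloor k/2\rfloor$, $P=[0,1]^N$, and $c=0$ gives an optimistic
  problem whose solution set projects onto $\{0,1\}^N$ with
  $N=\Omega(k)$.
  By Theorem~\ref{thm:pc-to-mb}, the solution set of a
  problem~\eqref{eq:pc} with $k'$ lower-level constraints is a union of
  at most $2^{8(k')^2}$ convex sets.
  Thus, $8(k')^2\geq N$.
\end{proof}

Finally, we turn to running times, for which $|I|$ denotes the encoding
length of an instance.
The decomposition in the proof of Lemma~\ref{lem:pieces} solves
Problems~\eqref{eq:opt} and~\eqref{eq:pess} in time
$2^\lambda|I|^{O(1)}$, and Theorem~\ref{thm:pc-to-mb} solves
Problem~\eqref{eq:pc} in time $2^{8\mu\lambda}|I|^{O(1)}$.
With $r:=k-n$, we have
\begin{equation*}
  2^\lambda\leq\min\{2^k,\ k^n,\ k^r\},
  \qquad
  2^{8\mu\lambda}\leq\min\{2^{8k^2},\ k^{8mn},\ k^{8r^2}\}.
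\end{equation*}
We show that all three exponents in the second estimate have the optimal
order.
The exponential time hypothesis (ETH)~\cite{Impagliazzo} states that, for
some $\delta_0>0$, 3-SAT with $N$ variables cannot be decided in time
$2^{\delta_0N}N^{O(1)}$.

\begin{corollary}
  \label{cor:eth}
  Under the ETH, there is a constant $\delta>0$ such that the feasibility
  of Problem~\eqref{eq:pc} cannot be decided
  \begin{enumerate}
  \item[(i)] in time $2^{\delta k^2}|I|^{O(1)}$,
  \item[(ii)] in time $O(|I|^{\delta mn})$ for any fixed $m$ and
    $n\geq12$ with $\delta mn\geq1$, or
  \item[(iii)] in time $O(|I|^{\delta r^2})$ for any fixed $r=k-n\geq12$
    with $\delta r^2\geq1$.
  \end{enumerate}
\end{corollary}
\begin{proof}
  A 3-SAT formula with $N$ variables is a feasibility
  problem~\eqref{eq:mb} with $O(N^3)$ inequalities.
  We may assume that $N$ is large and that $P\neq\emptyset$.
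  Theorem~\ref{thm:mb-to-pc} turns it into an instance of~\eqref{eq:pc}
  in time $(kN)^{c_0}$ for an absolute constant~$c_0$, and this also
  bounds~$|I|$.
  For~(i), we choose $n=\bar m=\lceil\sqrt{N/\gamma}\rceil$ and $k=2n$,
  so that $k^2\leq16N/\gamma$.
  For~(ii), we choose $\bar m=m$ and
  $k=n\,2^{\lceil N/(\gamma mn)\rceil}$, and we repeat coupling
  constraints if necessary.
  For~(iii), we choose $\bar m=r$, $k=r\,2^{\lceil N/(\gamma r^2)\rceil}$,
  and $n=k-r$.
  In all cases, $\gamma\bar m\lambda\geq N$ follows from
  $\lambda\geq\max\{n\log_2(k/n),\,r\log_2(k/r)\}$.
  An algorithm as in~(i) would decide the formula in time
  $2^{16\delta N/\gamma}N^{O(1)}$, and one as in~(ii) or~(iii) would do so
  in time $2^{c_0\delta N/\gamma}N^{O(1)}$.
  For $\delta=\gamma\delta_0/\max\{16,c_0\}$, this contradicts the ETH.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The four types of linear bilevel problems can be reformulated as each
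other, but not at the same cost.
For three of them, a lower level with $n$ variables and $k$ constraints
is worth $\Theta(\log\binom{k}{n})$ binary variables.
If pessimism and coupling constraints occur together, the same lower
level is worth $\Theta(\min\{m,\rank C,k-n\})$ times as many.
Copying the follower for each coupling constraint is therefore optimal
until the number of these constraints reaches $\min\{\rank C,k-n\}$, and
it can be avoided beyond that point.
Under the ETH, the corresponding loss in running time is inherent to the
problem and is not caused by the reformulation.

We did not optimize the constants, and the lower bounds are only claimed
for $n\geq12$ and $k-n\geq12$.
Moreover, the reformulation in Theorem~\ref{thm:pc-to-mb} places a
circuit of polynomial but considerable size in the upper level.
Whether Lemma~\ref{lem:compression} also leads to practical models for
problems with many coupling constraints remains to be seen.

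\end{document}
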